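# A Nearly Tight Round Lower Bound for Regularized Empirical Risk Minimization by Noisy Allreduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case number of communication rounds needed to train a high-dimensional linear classifier when machines communicate by averaging. In each round, a method may average polynomially many arbitrary bounded functions of the instances, and every average carries inverse-polynomial noise. The model covers gradient, quasi-Newton, Newton, and tensor methods implemented with such averages.

For the $\ell_2$-regularized squared-hinge and logistic losses, we show that $\sqrt\kappa/\operatorname{polylog}\kappa$ rounds are needed to come within a factor of two of the optimal objective. Here $\kappa$ bounds the ratio of the largest eigenvalue of the data's second-moment matrix to the regularization weight. Accelerated gradient matches this bound up to logarithmic factors with one vector per round. The hard data sets have dimension quasi-polynomial in $\kappa$, and polynomial dimension suffices for $\kappa^{1/2-\zeta}$ rounds, for any fixed $\zeta>0$. We prove a corresponding $1/T^2$ bound for $\ell_1$ regularization.

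The bounds need many more instances than the inverse noise level. They do not cover protocols that transmit individual instances exactly, and the instances are not normalized to unit length.

## 1 Introduction

We study the number of communication rounds required to solve

$$\min_{w\in\mathbb R^d}\ P(w):=f(w)+g(w),\qquad f(w):=\frac1n\sum_{i=1}^n\xi(y_ix_i^\top w),\tag{1}$$

where the instances $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are spread over several machines, $\xi$ is a classification loss, and $g$ is a regularizer.

Lee, Lim, and Wright (2019) designed a distributed proximal quasi-Newton method, DPLBFGS, for this problem and its dual. They expected global curvature information to reduce communication substantially. They also wanted convergence to be independent of the partition of the data, which holds when the machines exchange only sums over instances. Their experiments on $\ell_1$-regularized logistic regression and the $\ell_2$-regularized squared-hinge loss show large gains. Their worst-case guarantees, however, do not improve on accelerated gradient (AG).

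We ask whether any method built from such sums can improve on AG in the worst case. For least squares it can, because one round that aggregates the Hessian and the gradient determines the problem. Lower bounds for derivative oracles do not settle the question for other losses. A machine knows the entire loss function of each instance it stores, so it can report higher moments, histograms, or any other statistic. In the noisy-average model, the published lower bounds for arbitrary statistics cover only one round, and Dagan and Feldman (2020) left open whether a few rounds suffice.

We show that, for the squared-hinge and logistic losses in high dimension, no choice of polynomially many noisy averages saves more than logarithmic factors over AG.

### 1.1 Contributions

Fix $C\ge1$, and allow $d^C$ averages per round, each with noise of magnitude $d^{-C}$.

- With $g(w)=\|w\|^2/(2\kappa)$ and data whose second-moment matrix has norm at most one, $\Omega(\sqrt\kappa/(C^3\ln^{11/2}\kappa))$ rounds are necessary in dimension $\kappa^{O(C\ln\kappa)}$. In dimension $\kappa^{O(C/\zeta)}$, about $\kappa^{1/2-\zeta}$ rounds are necessary (Theorem 5). For $C\ge4$, AG solves the same instances in $O(\sqrt\kappa\ln\kappa)$ rounds (Proposition 7).
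- With a sufficiently small $\ell_1$ weight, the $1/T^2$ guarantee of AG against a comparison vector is optimal up to logarithmic factors, in dimension quasi-polynomial in $T$ (Theorem 6).
- The hard problems are ordinary linear classification problems with separable data. Neither the loss nor the regularizer is tailored to the proof. The construction hides the solution behind parities and uses the data themselves to enforce an error-correcting code, at only a polylogarithmic cost in the condition number.

### 1.2 Organization

Section 2 defines the algorithms and constructs the data. Section 3 states the complexity bounds, and Section 4 applies them to primal and dual methods. Related works and conclusions follow in Sections 5 and 6. All proofs are in the appendix.

### 1.3 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, $s_-=\max\{-s,0\}$, $z_i=y_ix_i$, and $P^*=\inf P$. Unspecified constants depend at most on $\xi$.

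**Assumption 1.** The loss $\xi:\mathbb R\to[0,\infty)$ is convex and nonincreasing, with a 1-Lipschitz derivative. Moreover, $\xi(0)>0$ and $\xi(s)\le e^{-s}$ for $s\ge1$.

The logistic loss $\ln(1+e^{-s})$ and the squared-hinge loss $\frac12(1-s)_+^2$ both qualify.

**Assumption 2.** We have $\frac1n\sum_ix_ix_i^\top\preceq I$, and every entry of every $x_i$ is at most $d$ in absolute value.

Under these assumptions $\nabla f$ is 1-Lipschitz. With $g(w)=\|w\|^2/(2\kappa)$, the condition number of (1) is therefore at most $\kappa+1$.

## 2 Algorithms and Hard Data

### 2.1 Communication Cost Model

A **$(Q,\tau)$-averaging method** proceeds in rounds. In each round it uses earlier answers and shared randomness to choose at most $Q$ functions $\psi$ with values in $[-1,1]$. For each of them, all machines receive

$$\frac1n\sum_{i=1}^n\psi(i,x_i,y_i)+\text{noise}.$$

The noise terms are independent and uniform on $[-\tau,\tau]$. The output $\hat w\in\mathbb R^d$ is any function of the answers and the shared randomness. Computation is free, and only rounds are counted.

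Uniform noise is the error produced by dithered fixed-point rounding. A method that tolerates arbitrary errors of size $\tau$ tolerates this noise in particular. The dependence of $\psi$ on $i$ permits mini-batching and instance-specific state.

### 2.2 Constructing the Variables

The data encode a chain of $T$ secret matrices. Each secret can be learned only after the previous one, and a small loss requires information about the last one.

Let $q\ge16$ be a power of two, and let $m\ge3$ and $T\ge1$ be integers. Set $k=4m$, and let $j$ be the least integer with $j\ge4$ and $q^j\ge(8kT)^2$. Define

$$\eta=\frac1{40kT(2j+4)q^3},\qquad \beta=\frac{k-2}{k(k-1)}.$$

Let $\mathbb F$ be the field with $q$ elements, and let $\chi(a)=(-1)^{\operatorname{Tr}a}$. Then $\chi(a+a')=\chi(a)\chi(a')$. For uniform $\theta\in\mathbb F^j$, we have $\mathbb E\,\chi(\theta\cdot a)=\mathbf 1\{a=0\}$.

For $M\in\mathbb F^{m\times m}$ and $\pi=(\alpha,\alpha')\in\mathbb F^{2m}$, put $\phi_M(\pi)=\alpha^\top M\alpha'$. On $E=\mathbb F^{4m}$, define

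$$u_M(p)=\phi_M(\pi_1)+\phi_M(\pi_2),\qquad p=(\pi_1,\pi_2).$$

We apply $u_M$ to tuples of points entrywise. A *line* is a pair $\Lambda=(p,v)\in E^2$, viewed as the map $\lambda\mapsto p+\lambda v$. The restriction $u_M\circ\Lambda$ belongs to the set $H$ of the $q^3$ univariate polynomials of degree at most two.

The secrets $M_1,\dots,M_T$ are independent and uniform, and $M_0=0$. We abbreviate $u_t=u_{M_t}$ and $\phi_t=\phi_{M_t}$.

The vector $w$ consists of a scalar $\omega$ and the following real tables, for $1\le t\le T$:

- $V_t^i(\Lambda,r;h,a)$, for $0\le i\le j$, $\Lambda\in E^2$, $r\in E^i$, $h\in H$, and $a\in\mathbb F^i$;
- $J_t(r,r';a,a')$, for $r,r'\in E^j$ and $a,a'\in\mathbb F^j$.

We also use the shorthand $V_0^j(\Lambda,r;h,a):=\omega\,\mathbf 1\{h=0,\ a=0\}$.

Arguments before the semicolon are *locations*, and those after it are *values*. For a table $V$, let $|V|^2$ be the mean over locations of the sum over values of $V^2$. The coordinates of $w$ are $\sqrt T\omega$ and the table entries, each divided by the square root of its table's number of locations. Thus

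$$\|w\|^2=T\omega^2+\sum_{t=1}^T\Big(|J_t|^2+\sum_{i=0}^j|V_t^i|^2\Big).$$

The *planted vector* $w^\circ$ has $\omega=1$ and

$$V_t^i=\mathbf 1\{h=u_t\circ\Lambda,\ a=u_t(r)\},\qquad J_t=\mathbf 1\{a=u_{t-1}(r),\ a'=u_t(r')\}.$$

### 2.3 Constructing the Instances

Each layer $1\le t\le T$ contains the following families of linear forms $\sigma(w)$. Every family carries a finite measure: *drawn* arguments are independent and uniform, while *listed* arguments have counting measure. All $b$'s are signs.

**F1$(i)$**, for $0\le i\le j$. Draw $\Lambda$ and $r\in E^i$, and list $h,a$. Set
$$\sigma=V_t^i(\Lambda,r;h,a).$$

**F2.** Draw $\Lambda$. Set
$$\sigma=\omega-\sum_hV_t^0(\Lambda;h).$$

**F3$(i)$**, for $1\le i\le j$. Draw $p,v,v'\in E$, $\lambda\in\mathbb F\setminus\{0\}$, and $r\in E^{i-1}$. List $a\in\mathbb F^{i-1}$ and $o,o'\in\mathbb F$. Set
$$\sigma=\sum_{\substack{h(0)=o\\ h(\lambda)=o'}}V_t^{i-1}\big((p,v),r;h,a\big)-\sum_{h(0)=o}V_t^i\big((p,v'),(r,p+\lambda v);h,(a,o')\big).$$

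**F4.** Draw $\Lambda$, $r,r'\in E^j$, $\theta\in\mathbb F^j$, and $b$. List $a'\in\mathbb F^j$. Set
$$\sigma=\sum_hV_t^j(\Lambda,r';h,a')-b\sum_a\chi(\theta\cdot a)J_t(r,r';a,a').$$

**F5.** Draw $r,r'\in E^j$, $\theta\in\mathbb F^j$, $v\in E$, $\pi_1,\dots,\pi_k\in\mathbb F^{2m}$, and $b_1,\dots,b_k$. List $a\in\mathbb F^j$. Define
$$s_l=b_l\chi(\phi_{t-1}(\pi_l)),\qquad S=\sum_{l=1}^ks_l,\qquad b_0=\chi(\theta\cdot u_t(r'))\prod_{l=1}^ks_l,$$
and set
$$\sigma=b_0\sum_{a'}\chi(\theta\cdot a')J_t(r,r';a,a')+\sum_{1\le l<l'\le k}\sum_h\big(b_lb_{l'}\chi(h(0))+\beta\big)V_{t-1}^j\big(((\pi_l,\pi_{l'}),v),r;h,a\big).$$

**F6.** List $a\in\mathbb F^j$, and set $\sigma=0$.

Adding the measures of all families in all layers gives a total $Z$ with
$$Tq^j\le Z\le2Tq^{j+3}.$$
Each form defines a vector $z$ by
$$z^\top w=\omega+\sigma(w)/\eta.$$

Choose a common denominator $N_0$ for the measures of all atoms, independent of the secrets, with $q^{m^2}<N_0\le q^{O(m(m+j))}$. Repeat each atom $N_0$ times its measure. Include every copy once as $(z,+1)$ and once as $(-z,-1)$, and put the resulting $n=2N_0Z$ instances in uniformly random order. The empirical distribution of the $z_i$ is then exactly the above measure divided by $Z$.

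The secrets enter the data only through the sign $b_0$ in F5. This sign is a long parity, which hides layer $t$ until $M_{t-1}$ is known. The pairwise terms of F5 make the parity compatible with a linear inequality, but they also give slack to incorrect tables. Left unchecked, this slack would compound along the chain.

The family F3 prevents this. An incorrect value survives one check along a line with probability at most $2/(q-1)$. The $j$ checks are enforced one at a time, so they reduce the slack to $O(1/T)$ while each inequality of F3 involves only $O(q^2)$ variables.

## 3 Communication Complexity Analysis

We first show that the data are separable and have a small second-moment matrix.

**Lemma 1.** *We have $z_i^\top w^\circ\ge1$ for all $i$, and $\|w^\circ\|^2=T(j+3)$. Moreover, $\frac1n\sum_iz_iz_i^\top\preceq L_0I$, where*
$$L_0:=\frac2T+\frac{6k^4q^3}{Tq^j\eta^2}=O\Big(\frac{q^9k^4j^2}T\Big).$$
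*Every entry of $z_i/\sqrt{L_0}$ is at most $d$ in absolute value.*

Next, we measure how much $w$ knows about the last secret. For $\omega>0$, let
$$\rho(w,M)=\mathbb E_{\Lambda=(p,v)}\frac{\sum_{h(0)=u_M(p)}V_T^0(\Lambda;h)_+}{\max\{\omega,\ \sum_hV_T^0(\Lambda;h)_+\}},$$
and let $\rho=0$ otherwise. This quantity is unchanged by positive scaling of $w$.

**Lemma 2.** *If $\rho(w,M_T)\le1/2$, then $\frac1n\sum_i(1-z_i^\top w)_+\ge q^{-j}$. For each fixed $w$ and uniform $M$, we have $\Pr[\rho(w,M)>1/2]\le0.14$.*

The last lemma limits what averaging reveals.

**Lemma 3.** *The output $\hat w$ of a $(Q,\tau)$-averaging method with fewer than $T$ rounds can be coupled with a vector $\tilde w$, independent of $M_T$, so that*
$$\Pr[\hat w\ne\tilde w]\le\frac{3TQ}{2\tau}\,q^{-m^2/2}.$$

Together, the lemmas give the general form of the lower bound.

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. For $q,m,T,j$ as in Section 2.2, there is a random data set satisfying Assumption 2, with*
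$$q^{8mj}\le d\le q^{c_0mj},\qquad n\le q^{c_0m(m+j)},$$
*such that:*

1. *Some $w^\dagger$ satisfies $z_i^\top w^\dagger\ge1$ for all $i$ and $\|w^\dagger\|^2\le c_0q^9m^4j^3$. Its $\ell_1$ norm is the same for all realizations.*
2. *Every $(Q,\tau)$-averaging method with fewer than $T$ rounds and $TQ/\tau\le q^{m^2/2}/15$ satisfies, with probability at least $3/4$,*
$$\inf_{s>0}\ \frac1n\sum_i(1-s\,z_i^\top\hat w)_+\ge q^{-j}.$$

We now specialize to polynomially large messages. Probabilities below include the draw of the data set, so every method also fails with the stated probability on some fixed data set.

**Theorem 5.** *Let Assumption 1 hold, let $C\ge1$ and $\zeta\in(0,1/4)$, and let $\kappa$ be sufficiently large in terms of $\xi,C,\zeta$. Take $g(w)=\|w\|^2/(2\kappa)$, and consider either of the following settings, where $c>0$ depends only on $\xi$:*

- *(a) $T=\lfloor c\sqrt\kappa/(C^3\ln^{11/2}\kappa)\rfloor$ and $d\le\kappa^{O(C\ln\kappa)}$;*
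- *(b) $T=\lfloor\kappa^{1/2-\zeta}\rfloor$ and $d\le\kappa^{O(C/\zeta)}$.*

*In each setting there is a random separable data set satisfying Assumption 2, with $d\ge\kappa^{12}$ and $n\le d^{O(C)}$, on which every $(d^C,d^{-C})$-averaging method with fewer than $T$ rounds satisfies*
$$\Pr[P(\hat w)\ge2P^*]\ge3/4.$$

**Theorem 6.** *Let Assumption 1 hold, let $C\ge1$, and let $T$ be sufficiently large in terms of $\xi,C$. There are $\nu_0>0$ and a random data set satisfying Assumption 2, with $d\le T^{O(C\ln T)}$, together with a comparison vector $\bar w$, for which the following holds. If $g(w)=\nu\|w\|_1$ with $0\le\nu\le\nu_0$, then every $(d^C,d^{-C})$-averaging method with fewer than $T$ rounds satisfies, with probability at least $3/4$,*
$$P(\hat w)\ge2P(\bar w)\qquad\text{and}\qquad P(\hat w)-P(\bar w)\ge\frac{c\,\|\bar w\|^2}{T^2\,C^6\ln^{11}T},$$
*where $c>0$ depends only on $\xi$.*

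With exact gradients and initial point zero, AG guarantees $P(w_T)-P(\bar w)=O(\|\bar w\|^2/T^2)$ for every $\bar w$ (Tseng, 2008). In the strongly convex case, the known analysis of inexact AG gives an upper bound within our model.

**Proposition 7.** *Let Assumptions 1 and 2 hold, with $g(w)=\|w\|^2/(2\kappa)$, $\kappa\ge2$, and $0<\epsilon<1$. For some $c>0$ depending only on $\xi$, and any $\tau\le c\sqrt\epsilon/(d^3\kappa^2)$, there is a $(d,\tau)$-averaging method that reaches $P(\hat w)\le(1+\epsilon)P^*$ in $O(\sqrt\kappa\ln(\kappa/\epsilon))$ rounds.*

On the data of Theorem 5, the noise level $\tau=d^{-4}$ is admissible for fixed $\epsilon$ and large $\kappa$. For every fixed $C\ge4$, Theorem 5(a) is therefore tight up to a polylogarithmic factor.

## 4 Consequences for the Primal and the Dual Problem

### 4.1 Primal Problem

The value and all existing derivatives of $f$ are averages over instances. After scaling by a bound on the summands, derivatives of any fixed order at polynomially many points fit in one round. Proximal steps, quasi-Newton updates, and linear systems involving only aggregated quantities are free.

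Our bounds therefore apply to noisy implementations of DPLBFGS with any memory, and of proximal Newton, interior-point, and tensor methods.

### 4.2 Dual Problem

The conjugate loss separates over instances. In the dual version of DPLBFGS, each dual variable, and each corresponding entry of a stored update pair, is a function of one instance and the shared history. The communicated quantities are the weighted sum of the instances and inner products of dual vectors. All are averages up to scaling, so Theorem 5 applies to the recovered primal solution.

Block-diagonal steps, including those used to initialize DPLBFGS, combine instances on the same machine. They are covered when each machine holds one instance. A method whose exchanged sums are independent of the partition behaves as it would on that partition, so it is covered for every number of machines.

## 5 Related Works

**Statistical queries.** Our model is a version of the statistical query model of Kearns (1998), studied for convex optimization by Feldman, Guzmán, and Vempala (2017). The closest earlier result is that of Dagan and Feldman (2020). They prove exponential lower bounds for *one-round* algorithms on convex linear models, answering a question of Smith, Thakurta, and Upadhyay (2017), and they ask about multiple rounds. Theorem 5 gives a nearly tight multi-round bound for polynomially many queries, under the spectral normalization of Assumption 2.

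**Restricted algorithms and local oracles.** Arjevani and Shamir (2015) and Lee, Lin, Ma, and Yang (2017) prove accelerated-rate communication lower bounds under restrictions on the vectors a machine may compute. Lower bounds for parallel or higher-order methods assume that the oracle describes the objective only near the query points (Nemirovski, 1994; Arjevani, Shamir, and Shiff, 2019; Diakonikolas and Guzmán, 2019). We impose neither restriction, but we do require noise.

**Faster methods under other assumptions.** Jiang and Mokhtari (2023) improve on AG when the Hessian is Lipschitz and the iteration count is large relative to the dimension. Liu et al. (2023) exploit a bounded Hessian trace, and Carmon et al. (2020) exploit bounded instance norms in logistic regression. Lee, Lin, Ma, and Yang (2017) need only logarithmically many rounds when each machine holds enough random instances and processes them jointly. Our theorems are consistent with these results.

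**Ingredients.** Several ideas in the construction have precedents.

- The layered structure follows the chain constructions of oracle complexity.
- The correlation argument for parities goes back to Blum et al. (1994). Kasiviswanathan et al. (2011) used parities to separate adaptive from nonadaptive queries.
- Singling out one Hamming level with a quadratic form is a known way to express parity through halfspaces; see Patel and Vempala (2026).
- Checking a polynomial along random lines comes from Beaver and Feigenbaum (1990).
- The tables resemble the local distributions of Sherali and Adams (1990).

The new step is to combine these ideas so that slack does not compound over $T$ layers, while the condition number remains $T^2$ up to logarithmic factors.

## 6 Conclusions

For high-dimensional squared-hinge and logistic regression, polynomially many noisy averages per round cannot improve the worst-case round complexity of AG by more than logarithmic factors. A larger guaranteed gain from curvature must use additional structure, such as spectral decay, moderate dimension, joint processing of local data, or higher precision.

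The precision restriction matters. If $\tau$ is far below $1/n$, then $nd$ statistics can transmit the entire data set. We have not determined the sharp exponent for unit-norm instances or the exact logarithmic factors.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

**Separability.** At $w^\circ$, the forms in F1 are nonnegative, and those in F2, F3, and F6 vanish. A form in F4 equals
$$\mathbf 1\{a'=u_t(r')\}\big(1-b\chi(\theta\cdot u_{t-1}(r))\big)\ge0.$$

In F5, we have $b_lb_{l'}\chi(u_{t-1}(\pi_l,\pi_{l'}))=s_ls_{l'}$. Also $\sum_{l<l'}s_ls_{l'}=(S^2-k)/2$ and $\binom k2\beta=(k-2)/2$. Hence
$$\sigma(w^\circ)=\mathbf 1\{a=u_{t-1}(r)\}\Big(\prod_ls_l+\frac{S^2}2-1\Big).$$
If $S=0$, then $\prod_ls_l=(-1)^{k/2}=1$. Otherwise $S^2\ge4$. In both cases $\sigma(w^\circ)\ge0$, so $z^\top w^\circ\ge1$.

Every planted table has norm one, which gives $\|w^\circ\|^2=T(j+3)$.

**Second moments.** In every family, the location of each table that appears is uniformly distributed. We use the Cauchy–Schwarz inequality for sums over $h$, Parseval's identity for sums weighted by $\chi(\theta\cdot a)$ or $\chi(\theta\cdot a')$, and the triangle inequality in $L^2$ for the sum over pairs. This gives the following bounds.

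| Family | Upper bound on $\int\sigma^2$ |
|---|---|
| F1$(i)$ | $\lvert V_t^i\rvert^2$ |
| F2 | $2\omega^2+2q^3\lvert V_t^0\rvert^2$ |
| F3$(i)$ | $2q\lvert V_t^{i-1}\rvert^2+2q^2\lvert V_t^i\rvert^2$ |
| F4 | $2q^3\lvert V_t^j\rvert^2+2\lvert J_t\rvert^2$ |
| F5 | $2\lvert J_t\rvert^2+2k^4q^3\lvert V_{t-1}^j\rvert^2$ |

Since $|V_0^j|^2=\omega^2$, the total over all layers is at most $3k^4q^3\|w\|^2$. Therefore
$$\frac1n\sum_i(z_i^\top w)^2\le2\omega^2+\frac{6k^4q^3}{Z\eta^2}\|w\|^2\le L_0\|w\|^2.$$
The stated order of $L_0$ follows from $q^j\ge(8kT)^2$.

**Entries.** Each variable has coefficient at most $k^2$ in absolute value in any $\sigma$, and each table has at most $d$ locations. Since $L_0\ge1/T$, the entries of $z/\sqrt{L_0}$ are bounded by $(1+k^2/\eta)\sqrt{dT}$.

Each of $120,k,T,j,q^3$ is at most $q^j$, and $1/\eta\le120kTjq^3$. Thus $(1+k^2/\eta)\sqrt T\le q^{9j}$. The table $J_1$ alone gives $d\ge q^{8mj}\ge q^{24j}$, so the entries are at most $d$. ∎

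### A.2 Proof of Lemma 2

If $\omega\le1/2$, use F6. It makes up at least a $1/(2q^3)$ fraction of the data, so the average hinge loss is at least $1/(4q^3)\ge q^{-j}$. Assume from now on that $\omega>1/2$.

For each family $\mathcal F$ of types F1–F5, define
$$\delta(\mathcal F)=\int_{\mathcal F}(\sigma+\eta\omega)_-,\qquad \varepsilon(\mathcal F)=\delta(\mathcal F)+q^3\eta\omega.$$
For every subfamily $\mathcal G\subseteq\mathcal F$ of measure at most $q^3$, we have
$$\int_{\mathcal G}\sigma_-\le\varepsilon(\mathcal F).\tag{2}$$

Let $\mathcal E_t$ be the sum of $\varepsilon$ over these $2j+4$ families in layer $t$. Let $\mathcal E=\sum_t\mathcal E_t$, and let $\delta$ be the sum of all $\delta(\mathcal F)$. The choice of $\eta$ gives
$$\mathcal E=\delta+\frac\omega{40k}.\tag{3}$$

Define the agreeing and disagreeing masses
$$A_t^i=\mathbb E_{\Lambda,r}\sum_{h(0)=u_t(p)}V_t^i(\Lambda,r;h,u_t(r)),\qquad B_t^i=\mathbb E_{\Lambda,r}\sum_{h(0)\ne u_t(p)}V_t^i(\Lambda,r;h,u_t(r)),$$
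where $\Lambda=(p,v)$. In particular, $A_0^j=\omega$ and $B_0^j=0$. Applying (2) to F1 gives, for $t\ge1$,
$$\mathbb E_{\Lambda,r}\sum_hV_t^i(\Lambda,r;h,u_t(r))_-\le\varepsilon(\mathrm F1_t(i)).\tag{4}$$

**Step 1: the checks suppress disagreement.** In F3$(i)$, restrict to $a=u_t(r)$, $o'=u_t(p+\lambda v)$, and $o\ne u_t(p)$. This subfamily has measure $q-1$. The point $p+\lambda v$ is uniform and independent of $(p,v',r)$, so the second sum in $\sigma$ integrates to $B_t^i$.

In the first sum, $h(0)\ne u_t(p)$. Hence $h-u_t\circ(p,v)$ is a nonzero polynomial of degree at most two, and it vanishes at $\lambda$ with probability at most $2/(q-1)\le q^{-1/2}$. By (2) and (4),
$$B_t^i\le q^{-1/2}B_t^{i-1}+\varepsilon(\mathrm F3_t(i))+\varepsilon(\mathrm F1_t(i-1)).$$
Taking $o=u_t(p)$ instead, and bounding the probability by one, gives
$$A_t^i\le A_t^{i-1}+\varepsilon(\mathrm F3_t(i))+\varepsilon(\mathrm F1_t(i-1)).$$

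From F2 and (4),
$$\mathbb E_\Lambda\Big(\sum_hV_t^0(\Lambda;h)_+-\omega\Big)_+\le\varepsilon(\mathrm F2_t)+\varepsilon(\mathrm F1_t(0))=:e_t.$$
It follows that $B_t^0\le\omega+e_t$.

For $0\le Y\le N$, we have $Y\le\omega Y/\max\{\omega,N\}+(N-\omega)_+$. Hence also $A_T^0\le\rho\omega+e_T$, where $\rho=\rho(w,M_T)$.

Iterating the two recursions and using $q^{-j/2}\le1/(8kT)$ yields
$$B_t^j\le\frac\omega{8kT}+2\mathcal E_t,\qquad A_T^j\le\rho\omega+2\mathcal E_T.\tag{5}$$

**Step 2: agreement passes along the chain.** Put
$$I_t=\mathbb E_{r,r'}J_t(r,r';u_{t-1}(r),u_t(r')).$$

In F4, restrict to $a'=u_t(r')$ and $b=\chi(\theta\cdot u_{t-1}(r))$. This subfamily has measure $1/2$. Averaging over $\theta$ and applying (2) gives
$$I_t\le A_t^j+B_t^j+2\varepsilon(\mathrm F4_t).\tag{6}$$

In F5, restrict to $a=u_{t-1}(r)$ and $S=0$. This subfamily has measure $\binom k{k/2}2^{-k}\ge1/k$. On it, $b_0=\chi(\theta\cdot u_t(r'))$, so the first term of $\sigma$ has conditional mean $I_t$.

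The vector $(s_l)$ is uniform over balanced sign vectors and independent of $(r,r',\theta,v,\pi_1,\dots,\pi_k)$. In particular, $\mathbb E\,s_ls_{l'}=-1/(k-1)$. After averaging and summing over pairs, the entry $V_{t-1}^j((p,v),r;h,u_{t-1}(r))$ has coefficient
$$\frac{k-2}2-\frac k2\,\chi\big(h(0)+u_{t-1}(p)\big).$$
This coefficient is $-1$ when $h(0)=u_{t-1}(p)$. Otherwise it is either $-1$ or $k-1$. By (2) and (4),
$$A_{t-1}^j\le I_t+(k-1)B_{t-1}^j+k\,\varepsilon(\mathrm F1_{t-1}(j))+k\,\varepsilon(\mathrm F5_t).\tag{7}$$
For $t=1$ the F1 term is absent, since the disagreeing entries vanish.

**Step 3: summation.** Add (6) and (7) over $1\le t\le T$, and apply (5). This gives
$$\omega\le A_T^j+k\sum_{t=1}^T\Big(\frac\omega{8kT}+2\mathcal E_t\Big)+k\mathcal E\le\rho\omega+\frac\omega8+5k\mathcal E.$$
If $\rho\le1/2$, then (3) implies $\delta\ge\omega/(20k)\ge1/(40k)$. Consequently,
$$\frac1n\sum_i(1-z_i^\top w)_+\ge\frac\delta{\eta Z}\ge(j+2)q^{-j}\ge q^{-j}.$$

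**The probability bound.** Write $p=((\alpha_1,\alpha_1'),(\alpha_2,\alpha_2'))$. If $\alpha_1\ne0$ and $\alpha_1',\alpha_2'$ are linearly independent, then $M\mapsto u_M(p)$ is a nonzero linear functional. Its value is therefore uniform on $\mathbb F$.

The remaining points have probability at most $2q^{-m}+q^{1-m}<1/200$. For each line, the normalized weights in $\rho$ sum to at most one over all $h$. Hence
$$\mathbb E_M\rho(w,M)\le\frac1{16}+\frac1{200}<0.07.$$
Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 3

**One layer.** Consider the normalized measure of F5 in layer $t$. Its *reference law* is obtained by drawing $b_0$ independently and uniformly. Both this law and the map from arguments to $z$ are independent of the secrets. The true law has density $1+\Xi_{M_{t-1},M_t}$ with respect to the reference law, where
$$\Xi_{M,M'}=b_0\,\chi(\theta\cdot u_{M'}(r'))\prod_{l=1}^kb_l\chi(\phi_M(\pi_l)).$$

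Fix $M'$, and take inner products under the reference law. We have
$$\mathbb E_\pi\chi(\phi_N(\pi))=\Pr[N\alpha'=0]=q^{-\operatorname{rank}N}.$$
Therefore
$$\langle\Xi_{M,M'},\Xi_{N,M'}\rangle=q^{-k\operatorname{rank}(M+N)}.$$
There are at most $q^{2me}$ matrices of rank $e$, and $k=4m$. Every row of this Gram matrix thus sums to at most two, so its spectral norm is at most two.

For any function $\varphi$ bounded by one, it follows that $\sum_M\langle\varphi,\Xi_{M,M'}\rangle^2\le2$. For uniform $M$, this gives
$$\mathbb E_M|\langle\varphi,\Xi_{M,M'}\rangle|\le\sqrt2\,q^{-m^2/2}.\tag{8}$$

**A simulated run.** Let $\mathcal D_s$ be the distribution of $z$ obtained by replacing F5 with its reference law in every layer $t>s$. This distribution depends only on $M_1,\dots,M_s$. For a query $\psi$, put
$$\bar\psi(z)=\frac1{2n}\sum_{i=1}^n\big[\psi(i,z,1)+\psi(i,-z,-1)\big].$$
In round $s$ of the simulated run, answer $\psi$ by $\mathbb E_{\mathcal D_s}\bar\psi$ plus fresh uniform noise. Let $\tilde w$ be the resulting output. There are at most $T-1$ rounds, so $\tilde w$ is independent of $M_T$.

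A simulated query in round $s$ is independent of $M_s,\dots,M_T$ and of the ordering of the instances. In each layer $t>s$, the matrix $M_{t-1}$ is thus uniform given the query and $M_t$, so (8) applies. The layer weights sum to at most one. Hence
$$\mathbb E\,\big|\mathbb E_{\mathcal D_T}\bar\psi-\mathbb E_{\mathcal D_s}\bar\psi\big|\le\sqrt2\,q^{-m^2/2}.$$

Given the secrets and the query, the actual average $\frac1n\sum_i\psi(i,x_i,y_i)$ has mean $\mathbb E_{\mathcal D_T}\bar\psi$ over the random ordering. We use the variance formula for permutation sums (Hoeffding, 1951). It states that $\sum_ia_{i,\Pi(i)}$, for a uniform permutation $\Pi$, has variance $\frac1{n-1}\sum_{i,i'}\tilde a_{ii'}^2$, where $\tilde a$ is the doubly centered array. Centering cannot increase the sum of squares, so the actual average has variance at most $1/(n-1)\le q^{-m^2}$.

For each simulated query, the true and simulated noiseless answers therefore differ by at most $3q^{-m^2/2}$ in expectation.

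**Coupling.** Two uniform laws of width $2\tau$, with centers at distance $\Delta$, have total variation distance at most $\Delta/(2\tau)$. Use the same secrets, ordering, and shared randomness in both runs. Couple their answers maximally for as long as the histories agree. Summing the disagreement probabilities over at most $TQ$ simulated queries proves the lemma. ∎

### A.4 Proof of Theorem 4

Divide all instances by $\sqrt{L_0}$, and set $w^\dagger=\sqrt{L_0}\,w^\circ$. Lemma 1 gives Assumption 2 and the first assertion. The $\ell_1$ norm of $w^\dagger$ is constant because every planted table has exactly one unit entry per location.

The bounds on $d$ and $n$ follow by counting table entries and using $n=2N_0Z$ and $T\le q^j$.

The rescaling is public, so Lemma 3 still applies. Combining it with Lemma 2 gives
$$\Pr[\rho(\hat w,M_T)>1/2]\le0.14+0.1<1/4.$$
Since $\rho$ is invariant under positive scaling, Lemma 2 now proves the second assertion. ∎

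### A.5 Proofs of Theorems 5 and 6

Write $\gamma=q^{-j}$. The minimality of $j$ gives $\gamma\ge q^{-4}(8kT)^{-2}$.

Assumption 1 implies $\xi'(0)<0$. By convexity and nonnegativity,
$$\xi(s)\ge\xi(0)\Big(1-\frac{|\xi'(0)|}{\xi(0)}\,s\Big)_+.$$
On the event in Theorem 4, we therefore have
$$f(\hat w)\ge\xi(0)\gamma.\tag{9}$$

Set
$$\bar w=\max\Big\{1,\ \ln\frac4{\xi(0)\gamma}\Big\}\,w^\dagger.$$
Then
$$f(\bar w)\le\frac{\xi(0)\gamma}4,\qquad \frac{\|\bar w\|^2}\gamma=O\big(q^{13}m^6j^5(\ln q)^2\,T^2\big).\tag{10}$$
If $g\ge0$ and $g(\bar w)\le\xi(0)\gamma/4$, then (9) and (10) imply
$$P(\hat w)\ge2P(\bar w)\ge2P^*,\qquad P(\hat w)-P(\bar w)\ge\frac{\xi(0)\gamma}2.\tag{11}$$

For $Q=d^C$ and $\tau=d^{-C}$, we have $TQ/\tau\le q^{j+2Cc_0mj}$. The budget condition of Theorem 4 thus holds once $m\ge c_1Cj$, for a suitable absolute constant $c_1$. If also $m=O(Cj)$, then $n\le d^{O(C)}$.

It remains to choose the parameters. Below, $c_2$ is a sufficiently large absolute constant.

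**Theorem 5(a).** Take $q=16$ and $m=\lceil c_2C\ln\kappa\rceil$. For large $\kappa$, we have $\kappa^{1/4}\le8kT\le\kappa$, so $j=\Theta(\ln\kappa)$ with absolute constants. The conditions on $m$ hold, and $\ln d=O(C\ln^2\kappa)$. By (10),
$$\frac{g(\bar w)}\gamma=O\Big(\frac{C^6(\ln\kappa)^{11}T^2}\kappa\Big).$$
This is at most $\xi(0)/4$ when the constant $c$ in the definition of $T$ is small enough. Now apply (11).

**Theorem 5(b).** Take $m=\lceil c_2C/\zeta\rceil$, and let $q$ be the largest power of two not exceeding $\kappa^{\zeta/7}$. For large $\kappa$, we again have $\kappa^{1/4}\le8kT\le\kappa$. Hence $j=\Theta(1/\zeta)$ with absolute constants, the conditions on $m$ hold, and $\ln d=O((C/\zeta)\ln\kappa)$.

Since $q^{13}T^2\le\kappa^{1-\zeta/7}$, equation (10) shows that $g(\bar w)/\gamma\to0$ as $\kappa\to\infty$. Now apply (11).

In both cases, $d\ge q^{24j}\ge(8kT)^{48}\ge\kappa^{12}$.

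**Theorem 6.** Take $q=16$ and $m=\lceil c_2C\ln T\rceil$. For large $T$, we have $j=\Theta(\ln T)$ and $\ln d=O(C\ln^2T)$. Set
$$\nu_0=\frac{\xi(0)\gamma}{4\|\bar w\|_1},$$
which does not depend on the realization. For $\nu\le\nu_0$, (11) applies. Finally, (10) gives $\gamma=\Omega(\|\bar w\|^2/(C^6T^2\ln^{11}T))$. ∎

### A.6 Proof of Proposition 7

We first bound $P^*$ from below. Choose $s_0>0$ with $\xi(s_0)\ge\xi(0)/2$. If $\|w\|\le s_0$, then Jensen's inequality and Assumption 2 give $f(w)\ge\xi(\|w\|)\ge\xi(0)/2$. Otherwise $g(w)\ge s_0^2/(2\kappa)$. Hence $P^*=\Omega(1/\kappa)$.

The function $P$ is $(1/\kappa)$-strongly convex and has a $(1+1/\kappa)$-Lipschitz gradient. Put $\varrho=1-(\kappa+1)^{-1/2}$. Proposition 4 of Schmidt, Le Roux, and Bach (2011) states that AG, started at zero with gradient errors $e_1,e_2,\dots$, satisfies
$$\sqrt{P(w_t)-P^*}\le\varrho^{t/2}\Big(\sqrt{2(P(0)-P^*)}+\sqrt{2\kappa}\sum_{i=1}^t\|e_i\|\varrho^{-i/2}\Big).$$
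If all errors have norm at most $e$, the right side is at most
$$\varrho^{t/2}\sqrt{2\xi(0)}+4\kappa e.\tag{12}$$

At points of norm $O(\sqrt\kappa)$, each entry of a single-instance gradient is bounded by some $G=O(d^{5/2}\sqrt\kappa)$. Query these entries divided by $G$, clipping them to $[-1,1]$. Whenever clipping is inactive, the gradient error is at most $e=\sqrt d\,G\tau$. The assumed bound on $\tau$, with $c$ small enough, then gives $4\kappa e\le\frac12\sqrt{\epsilon P^*}$.

By induction, (12) keeps the objective values bounded by a constant. The regularizer therefore keeps all iterates and extrapolated points within norm $O(\sqrt\kappa)$, so clipping never occurs. After $O(\sqrt\kappa\ln(\kappa/\epsilon))$ rounds, the first term of (12) is also at most $\frac12\sqrt{\epsilon P^*}$. ∎
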